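# On the sufficiency of interim rationality in decision problems with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal finite automaton is known to be modified multiself consistent. We prove a converse. The agent tracks a binary state that changes over time. Her signals have a Gaussian component, which may be arbitrarily weak, and a component with bounded likelihood ratios. In the investment problem, every sufficiently large automaton that is modified multiself consistent and wastes no memory states is the unique ex-ante optimum among automata with the same deterministic decision function. There are $M-\Theta(\sqrt M)$ such automata with $M$ states. Relative to a Bayesian, the best loses order $M^{-2}$ and the worst loses order $M^{-1}$. The count and the rates also hold for beliefs derived from the stationary distribution. Under two nondegeneracy conditions, the converse extends to problems where actions affect the state and the signals, and a Bayesian uses $R$ actions on successive intervals of beliefs. The worst loss is then of order $M^{-2^{2-R}}$.

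## 1 Introduction

A Bayesian agent can check a plan one step at a time: if no single deviation is profitable, the plan is optimal. An agent with bounded memory has only the other half of this principle. Her optimal automaton is modified multiself consistent, meaning that no memory state gains from a one shot deviation. But the beliefs and continuation values used in this test are produced by the automaton itself, so a poor automaton can pass it. This limits what the theory predicts. The conditions used to describe optimal automata might also describe many automata that perform badly.

We show that for large memories in a changing world these conditions are sufficient. The one additional requirement is the *no wastage* condition of Basu and Chatterjee (2015), which asks that distinct memory states have distinct continuation values.

We work with two hidden states, signals that combine a Gaussian component with one of bounded likelihood ratio, and deterministic decision functions. Actions may affect the state and the signals. We assume that the Bayesian policy uses $R$ actions on successive intervals of beliefs, and we exclude certain ties (Assumptions 2 and 3). These two assumptions always hold in the changing worlds investment problem, where $R=2$. There are three main results.

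First, every sufficiently large consistent automaton with no wastage is the unique optimum among all automata with its decision function (Proposition 7). No joint redesign of its transitions, randomised or not, can improve on it. The only mistake that survives interim rationality is a poor division of memory states among the actions.

Second, interim rationality restricts that division (Proposition 8). Up to constants, a division supports a consistent automaton exactly when the number of states given to each action is at most the square of the number given to each neighbouring action. The automaton is then unique.

Third, this determines the cost of relying on interim rationality alone (Proposition 9). The best automaton with $M$ states loses order $M^{-2}$. The worst consistent automaton with no wastage loses order $M^{-1}$ with two actions, $M^{-1/2}$ with three, and $M^{-2^{2-R}}$ in general.

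The first result uses discounted beliefs. The other two also hold for the stationary beliefs proposed by Basu and Chatterjee. We make no claim for small memories, unchanging worlds or purely finite signals, and the required memory size is not explicit. An example shows that the conclusions can fail with three hidden states.

**Related Literature:**

Piccione and Rubinstein (1997) introduced modified multiself consistency and proved that it is necessary for optimality. Wilson (2014) and Kocer (2010) proved necessity for automata, in the line of work begun by Hellman and Cover (1970). Sufficiency fails in general (Aumann, Hart and Perry, 1997). Tewolde, Oesterheld, Conitzer and Goldberg (2023) relate such equilibria to first order conditions and study their complexity. Anderson and Montúfar (2026) observe numerically that the spread in value among local optima tends to shrink with memory.

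Our starting point is the revelation principle and categorisation of beliefs in Wilson (2014) and Basu and Chatterjee (2015). Monte and Said (2014) and Chatterjee, Guryev and Hu (2022) describe optimal automata in particular classes of changing worlds. Kara and Yüksel (2022) and Kutay, Eryilmaz and Shroff (2026) bound the loss from finite memory. Their upper bounds concern optimised or specially constructed controllers, whereas ours hold for every consistent automaton with no wastage.

The proofs borrow from quantisation and approximation theory. The conditions in Proposition 1 resemble those of Lloyd (1982). Trushkin (1982) and Kieffer (1983) showed that Lloyd's conditions have one solution for a fixed log-concave density. Barrow, Chui, Smith and Ward (1978) and Chow (1982) proved uniqueness of best spline approximations with many knots, and the use of a degree argument comes from that work. Here the distribution of beliefs and the function being approximated both depend on the automaton. The function also has kinks where the action changes, and these produce the square law in Proposition 8.

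## 2 Decision Problem

The hidden state is $\theta\in\{0,1\}$, and a belief $p$ is the probability of $\theta=0$. Each period the agent takes an action $a$ from a finite set $A$. Its expected payoff $r_a(p)$ is affine in $p$. Payoffs are unobserved and are discounted by $\delta\in(0,1)$.

After action $a$, the state moves from 0 to 1 with probability $\epsilon_a$ and from 1 to 0 with probability $\Delta_a$. We assume $0<\epsilon_a,\Delta_a<1$ and $\lambda_a=1-\epsilon_a-\Delta_a\ne0$. The belief $p$ thus becomes $z=\Delta_a+\lambda_ap$. The agent then receives a signal about the new state.

**Assumption 1**: For each action, the signal has two conditionally independent components. One is normal, with a fixed variance and different means in the two states. The other has likelihood ratio bounded away from zero and infinity, and may be absent.

This covers Gaussian signals. It also covers any finite signal of full support that is accompanied by an arbitrarily weak Gaussian one.

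We identify the signal with its log-likelihood ratio $x$, since conditioning on anything further amounts to randomising. Its densities are $f_0=e^{x/2}k_a$ and $f_1=e^{-x/2}k_a$, where
$$k_a(x)=\int e^{-(x-u)^2/(2\gamma_a)}H_a(du)$$
for some $\gamma_a>0$ and a compactly supported positive measure $H_a$. Starting from $p$, the next posterior $q$ has density
$$K_a(p,q)=\sqrt{z(1-z)}\,\big(q(1-q)\big)^{-3/2}\,k_a\Big(y-\log\frac z{1-z}\Big),\qquad y=\log\frac q{1-q}.\tag{1}$$
Write $K_aF(p)=\int_0^1K_a(p,q)F(q)\,dq$. Throughout, $c$ and $C$ are positive constants that depend on the environment but not on the automaton. We use three properties of (1).

**(K1)** $K_a$ is smooth on $[0,1]^2$ and positive for $0<q<1$. For bounded $F$, the function $K_aF$ is real analytic on a neighbourhood of $[0,1]$, and $\|K_aF\|_{C^j}\le C_j\|F\|_{L^1}$.

**(K2)** $K_a$ maps affine functions to affine functions. If $F$ is convex, Lipschitz and not affine, then $(K_aF)''>0$ on $[0,1]$.

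**(K3)** Uniformly in $p$,
$$\partial_y\log K_a=-y/\gamma_a+O(1),\qquad \partial_y^2\log K_a=O(1),\qquad |\partial_p^j\partial_y^lK_a|\le C_{jl}(1+|y|)^{j+l}K_a.$$

Properties (K1) and (K3) follow by differentiating the Gaussian integral. For (K2), write $F$ as an affine function plus a positive mixture of the functions $(q-t)_+$. Applying $K_a$ to one of these gives $\int\big(z(1-t)f_0-(1-z)tf_1\big)_+dx$, whose second derivative in $p$ is
$$\lambda_a^2\,\frac{t^2(1-t)^2}{z^2(1-z)^2}\,K_a(p,t)>0.$$

The Bayesian value function is the convex Lipschitz function $W$ that solves
$$W=\max_aQ_a^*,\qquad Q_a^*=r_a+\delta K_aW.$$

**Assumption 2**: There are distinct actions $1,\dots,R$, with $R\ge2$, and points $0=\pi_0<\dots<\pi_R=1$, such that action $a$ is Bayes optimal exactly on $[\pi_{a-1},\pi_a]$. No other action is ever Bayes optimal. For $0<a<R$, the function $Q^*_{a+1}-Q^*_a$ has positive slope at $\pi_a$.

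**Assumption 3**: For any actions $a\ne a'$ and either known initial state, playing $a'$ once and then $a$ forever has a different value from playing $a$ forever.

In the changing worlds investment problem, the payoffs are $0$ and $pE_0+(1-p)E_1$ with $E_0>0>E_1$, and $K_a$ does not depend on $a$. Assumptions 2 and 3 then hold with $R=2$.

### 2.1 Finite state automaton

An automaton $\tau$ has memory states $1,\dots,M$, a decision function $d(i)\in A$, and possibly random transitions $\sigma(i,x)\in\Delta\{1,\dots,M\}$.

Unlike Basu and Chatterjee, we let the agent see a signal before she enters her first memory state. In period 0 she is at a start state $0$, which is never revisited. There she holds the prior $b_0$ and takes a fixed action $d(0)$ that is Bayes optimal at $b_0$. We identify automata that differ only by relabelling or on null sets of signals.

The continuation value of state $i$ at belief $p$ is the affine function $V_i(p)$. These functions are the unique solution of
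$$V_i(p)=r_{d(i)}(p)+\delta\,\mathbb E_p\sum_j\sigma(i,x)(j)\,V_j(q),\tag{2}$$
where $q$ is the posterior from $p$ after action $d(i)$ and signal $x$. Put
$$U=\max_{1\le i\le M}V_i,\qquad Q_a=r_a+\delta K_aU.$$
Then $V_i\le Q_{d(i)}$ and $U\le W$. The functions $U$ are bounded and Lipschitz, uniformly over automata.

The *loss* $L(\tau)$ is the ex-ante value of a Bayesian minus that of $\tau$. It satisfies
$$L(\tau)\ge\delta K_{d(0)}(W-U)(b_0).\tag{3}$$

### 2.2 Modified Multiself Consistency

Fix $\beta\in(0,1]$. Beliefs are derived from a probability distribution $\mu$ on pairs $(\theta,i)$ that solves
$$\mu(\theta',j)=(1-\beta)\Pr(\theta_1=\theta',\,i_1=j)+\beta\sum_{\theta,i}\mu(\theta,i)\Pr(\theta',j\mid\theta,i).\tag{4}$$
The choice $\beta=\delta$ gives the discounted beliefs of Wilson and Kocer. The choice $\beta=1$ gives the stationary beliefs of Basu and Chatterjee. Constants may depend on $\beta$.

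Let $\mu_i=\mu(0,i)+\mu(1,i)$. State $i$ is *reached* if $\mu_i>0$, and its belief is then $b_i=\mu(0,i)/\mu_i$.

**Definition**: An automaton is *$\beta$-consistent* if the following hold.

- **(T) Transitions**: At the start state and at each reached state $i$, for almost every $x$, the distribution $\sigma(i,x)$ is supported on $\arg\max_jV_j(q)$. Here $q$ is the posterior from $b_i$.
- **(D) Decisions**: At each reached state, $d(i)\in\arg\max_aQ_a(b_i)$.

Thus $\delta$-consistency is modified multiself consistency, and 1-consistency is Basu and Chatterjee's $*$-modified multiself consistency. In (D), a self who changes her action may also choose the transition that follows. When actions affect neither the state nor the signal, (D) says only that $d(i)$ maximises $r_a(b_i)$.

**Definition**: An automaton has *no wastage* if all $M$ states are reached and the functions $V_i$ are distinct.

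Basu and Chatterjee also exclude dominated states. This will follow from (T).

## 3 Structure of consistent automata

The first proposition restates the revelation principle and the categorisation of beliefs in the form we need. The tangency property also appears in Poupart and Boutilier (2003).

**Proposition 1 (Categorisation)**: Let $\tau$ satisfy (T).

1. For each reached $i$, the line $V_i$ is tangent to $Q_{d(i)}$ at $b_i$, and $V_i(b_i)=U(b_i)$. The function $U$ is the maximum of these lines, and (3) holds with equality.
2. Suppose also that there is no wastage, and label the states by increasing slope of $V_i$. There are points
$$0=t_0<b_1<t_1<\dots<b_M<t_M=1$$
such that the agent moves to $j$ when her posterior lies in $(t_{j-1},t_j)$. Define
$$\nu_a=(1-\beta)\mathbf 1_{\{d(0)=a\}}\delta_{b_0}+\beta\sum_{i\ge1:\,d(i)=a}\mu_i\delta_{b_i},\qquad \rho=\sum_a\int K_a(p,\cdot)\,\nu_a(dp),\tag{5}$$
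where $\delta_b$ is the point mass at $b$. Then $\mu_i=\int_{t_{i-1}}^{t_i}\rho$, and
$$\int_{t_{i-1}}^{t_i}(q-b_i)\rho(q)\,dq=0,\tag{6}$$
$$\int_{b_i}^{b_{i+1}}(p-t_i)Q_a''(p)\,dp=0\quad\text{if }d(i)=d(i+1)=a.\tag{7}$$

**Proof**: By (4) and Bayes' rule, $b_i$ is the average of the posteriors at which $i$ is entered. By (T), these lie in the interval where $V_i=U$. Hence $b_i\in(0,1)$ and $V_i(b_i)=U(b_i)$.

Condition (T) also gives $V_i(b_i)=Q_{d(i)}(b_i)$. Since $V_i\le Q_{d(i)}$, this is tangency. Posteriors have full support, so reached states attain $U$ everywhere. Equality in (3) is (T) at the start state.

Distinct lines tie at only finitely many points, and posteriors have a density. With no wastage, each line is therefore maximal on an interval of positive length. Equation (4) then gives (6) and the formula for $\mu_i$.

Finally, the tangent to $Q_a$ at $b$, evaluated at $t$, has derivative $(t-b)Q_a''(b)$ in $b$. So (7) is the equation $V_i(t_i)=V_{i+1}(t_i)$. ∎

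We call the list of points $t_i,b_i$ the *grid*, and the intervals $[t_{i-1},t_i]$ its *cells*. A *gap* is an interval between consecutive grid points, and the *mesh* is the length of the longest gap.

Equations (6) and (7) say that a grid point is the mean of a density on the interval between its neighbours. Suppose $s$ is the mean of $f$ on $[s-h,s+h']$. Then
$$h^2\int_0^1uf(s-uh)\,du=h'^2\int_0^1uf(s+uh')\,du,$$
and therefore
$$(\log f)'\ge-C\quad\Longrightarrow\quad h\ge h'e^{-C(h+h')}.\tag{8}$$
The mirror image of (8) holds as well. By (K3), every density $\rho$ of the form (5) increases near 0 and decreases near 1. It also has bounded logarithmic derivative on each compact subinterval of $(0,1)$. Both statements are uniform over automata.

**Proposition 2**: For each $\iota>0$ there is $\iota'>0$ such that the following holds whenever $\tau$ satisfies (T) and $\|U-W\|_\infty\le\iota'$.

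1. Each $Q_a$ is strictly convex and $\|Q_a-Q_a^*\|_\infty\le\iota$.
2. The reached states use exactly the actions $1,\dots,R$. There are $0=T_0<\dots<T_R=1$ with $|T_a-\pi_a|\le\iota$, such that a reached state that is maximal at a point of $(T_{a-1},T_a)$ has action $a$.

**Proof**: Let $U\to W$. By (K1), $Q_a\to Q_a^*$ in $C^2$. Since $W$ has a kink, (K2) gives $(Q_a^*)''>0$. This proves part 1.

At a reached state, $Q_{d(i)}(b_i)=U(b_i)$. By Assumption 2, $d(i)$ is therefore some $a\le R$, and $b_i$ is within $o(1)$ of $[\pi_{a-1},\pi_a]$. The slope of $V_i$ is then within $o(1)$ of the interval $(Q_a^*)'([\pi_{a-1},\pi_a])$. These intervals of slopes are disjoint and increase with $a$. By convexity, the slope of $U$ is nondecreasing and converges to that of $W$ away from the points $\pi_a$. Part 2 follows. ∎

We next show that a large consistent automaton cannot crowd its states into one part of the belief space.

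**Proposition 3**: Along any sequence of $\beta$-consistent automata with no wastage and $M\to\infty$, the mesh tends to zero and $U\to W$ uniformly.

**Proof**: It suffices to show that every subsequence has a further subsequence with these properties. We may thus assume that $U\to U^\infty$ uniformly, and that $Q_a\to Q_a^\infty$ and $\rho\to\rho^\infty$ with all derivatives.

*Step 1: $U^\infty$ is not affine.* Each automaton uses at least two actions, since otherwise all $V_i$ coincide. Along a subsequence, a state whose cell contains $1/2$ has a fixed action $a$, and another state has a fixed action $a'\ne a$.

Suppose $U^\infty$ is affine. Then $Q_a^\infty$ and $Q_{a'}^\infty$ are affine, so they are the limits of the values of these two states. Each lies below $U^\infty$ and touches it. The first touches at $1/2$, so $U^\infty=Q_a^\infty$. This makes $U^\infty$ the value of playing $a$ forever. The second must touch at 0 or at 1, contrary to Assumption 3.

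By (K2), it follows that $Q_a''\ge c$ for all $a$, far enough along the sequence.

*Step 2: adjacent gaps.* Put $h=t_i-b_i$ and $h'=b_{i+1}-t_i$. The lines $V_i$ and $V_{i+1}$ meet at $t_i$ and have bounded slopes. By (D) at state $i+1$,
$$Ch'\ge V_{i+1}(b_{i+1})-V_i(b_{i+1})\ge Q_{d(i)}(b_{i+1})-V_i(b_{i+1})\ge c(h+h')^2.$$
The same argument at state $i$ bounds $h$. Hence
$$\min(h,h')\ge c(h+h')^2.\tag{9}$$

*Step 3: the mesh vanishes.* Suppose some gap stays bounded below in length. Index the grid from this gap. Pass to a diagonal subsequence along which the grid point at each fixed index converges and each action is eventually constant.

A gap next to one of positive limiting length also has positive limiting length. Across $t_i$ this follows from (9). Across $b_i$ it holds because the mean of $\rho^\infty$ on a nondegenerate interval is interior. Since $M\to\infty$, the limit grid has infinitely many gaps on one side, say the left.

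By (D), the function $Q^\infty_{d(i)}-Q^\infty_{d(i+1)}$ has a zero in the limit interval $[b_i,b_{i+1}]$. By analyticity, each such difference either vanishes identically or has finitely many zeros in $[0,1]$. So, far enough to the left, all states are tangent to one function $Q^\infty$.

There the limit grid satisfies (6) and (7) with the fixed densities $\rho^\infty$ and $(Q^\infty)''$. Apply (8) repeatedly, moving left. The exponents have a bounded sum, because the gaps have total length at most one. So infinitely many disjoint gaps are bounded below in length, which is impossible.

*Step 4.* By (D) and Proposition 1, $U(b_i)=\max_aQ_a(b_i)$. The points $b_i$ become dense. Hence $U^\infty$ solves the Bellman equation, and $U^\infty=W$. ∎

## 4 Existence and uniqueness of categories

### 4.1 Fixed beliefs and values

We first solve (6) and (7) for one action, holding the two densities fixed.

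Choose $\kappa>0$ smaller than a quarter of each length $\pi_a-\pi_{a-1}$. By (K3), we may also require that moving $p$ by $2\kappa$ changes $\log K_a(p,q)$ by at most $(1+|y|)/4$. Put
$$I_a=[\pi_{a-1}-\kappa,\pi_a+\kappa]\cap[0,1],\qquad c_0=\frac{\beta\kappa}4\min_{a,\,p,\;q\in[\kappa/4,\,1-\kappa/4]}K_a(p,q).$$

A family $\nu=(\nu_1,\dots,\nu_R)$ of positive measures of total mass one is *spread* if each $\nu_a$ satisfies two conditions. It is supported on $I_a$, and it gives mass at least $c_0$ to the closed $\kappa$-neighbourhood of each of $\pi_{a-1}$ and $\pi_a$. Such a family determines $\rho$ through (5). We use the norm
$$\|\nu-\tilde\nu\|_*=\sup\Big\{\sum_a\int F_a\,d(\nu_a-\tilde\nu_a):\ \|F_a\|_{C^2(I_a)}\le1\Big\}.$$

Fix a number $B$. *Data* for action $a$ consist of:

- a spread family $\nu$;
- a function $w\ge1/B$ on $[0,1]$ with $\|w\|_{C^3}\le B$;
- an interval $[T,T']$ whose endpoints are within $\kappa$ of $\pi_{a-1}$ and $\pi_a$, with $T=0$ if $a=1$ and $T'=1$ if $a=R$.

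A *balanced partition* with $m$ cells is a grid $T=t_0<b_1<\dots<b_m<t_m=T'$ that satisfies (6), and satisfies (7) with $w$ in place of $Q_a''$.

**Proposition 4**: The following hold uniformly over the data.

1. $K_a(p,q)\le C\rho(q)\,(q(1-q))^{-1/4}$ for all $a\le R$ and $p\in I_a$.
2. In a balanced partition, every gap has length at least $c/m$, and every cell satisfies $\int_{t_{i-1}}^{t_i}|q-b_i|\rho\le C/m^2$. Gaps meeting a compact set $J\subset(0,1)$ have length at most $C_J/m$. In particular, the mesh tends to zero as $m\to\infty$.
3. For all large $m$ there is exactly one balanced partition. For two sets of data, corresponding grid points differ by at most
$$C\big(\|\nu-\tilde\nu\|_*+\|w-\tilde w\|_{C^1}+|T-\tilde T|+|T'-\tilde T'|\big),$$
where $C$ does not depend on $m$.

**Proof**: See the Appendix. ∎

### 4.2 Beliefs and values generated by the automaton

**Definition**: An automaton is *$\iota$-ordered* if it satisfies (T), has no wastage, and satisfies the two conclusions of Proposition 2. Its *allocation* is $\mathbf m=(m_1,\dots,m_R)$, where $m_a$ is the number of states with action $a$. We write $\underline m=\min_am_a$.

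Condition (D) is not part of this definition. We begin with three preparations.

First, let $B_0$ bound $\|r_a+\delta K_aF\|_{C^6}$ over all $a$ and all $F$ with $|F|\le1+\max_a\|r_a\|_\infty/(1-\delta)$. Let $\mathcal Q(\iota)$ be the $C^5$-closure of the set of families $(Q_a)_{a\in A}$ with
$$\|Q_a\|_{C^6}\le B_0,\qquad\|Q_a-Q_a^*\|_\infty\le\iota.$$
This set is compact and convex, and it shrinks to $Q^*$ in $C^5$ as $\iota\to0$. For small $\iota$, every $Q\in\mathcal Q(\iota)$ therefore has the following properties, with constants independent of $\iota$.

- Each $Q_a''$ qualifies as $w$ in Proposition 4, for one fixed $B$.
- $Q_{a+1}-Q_a$ has slope at least $c$ on a fixed neighbourhood of $\pi_a$, and has one zero $\hat\pi_a$ there.
- Action $a\le R$ maximises $Q$ exactly on $[\hat\pi_{a-1},\hat\pi_a]$, where $\hat\pi_0=0$ and $\hat\pi_R=1$.

Second, suppose $\iota$ and the mesh are below $\kappa/8$. Then (5), with $\mu_i$ the mass of cell $i$ under any mixture of the densities $K_a(p,\cdot)$, defines a spread family. To see this, consider the cells meeting $[\pi_{a-1}+\kappa/4,\pi_{a-1}+\kappa/2]$ and those meeting $[\pi_a-\kappa/2,\pi_a-\kappa/4]$.

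Third, at a change of action $t_i=T_a$, the equation $V_i(t_i)=V_{i+1}(t_i)$ reads
$$(Q_{a+1}-Q_a)(T_a)=\int_{T_a}^{b_{i+1}}(p-T_a)Q_{a+1}''\,dp-\int_{b_i}^{T_a}(T_a-p)Q_a''\,dp.\tag{10}$$

**Proposition 5**: For each sufficiently small $\iota$ there is $m_0$ such that every allocation with $\underline m\ge m_0$ has exactly one $\iota$-ordered automaton.

**Proof**: Let $\eta$ be the bound on the mesh given by Proposition 4(2). We choose $\iota$ small, and then $m_0$ so large that $\eta\le\iota$. For a grid $s$ and a family $F=(F_a)$, let $F[s]$ be the function that on cell $i$ equals the tangent to $F_{d(i)}$ at $b_i$.

*Existence.* Consider triples $(\nu,Q,T)$ with $\nu$ spread, $Q\in\mathcal Q(\iota^{3/2})$ and $|T_a-\pi_a|\le\iota$. They form a nonempty compact convex set. Given a triple, take the balanced partition of each $[T_{a-1},T_a]$ into $m_a$ cells, with $w=Q_a''$. Join these into one grid $s$, and define a new triple:

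- $\nu^{\rm new}$ is given by (5), with $\mu_i$ the $\rho$-mass of cell $i$.
- $Q_a^{\rm new}=r_a+\delta K_a(Q[s])$.
- $T_a^{\rm new}$ is the point near $\pi_a$ where $Q_{a+1}-Q_a$ equals the right side of (10), computed from $s$.

This map is continuous by Proposition 4(3). The family $\nu^{\rm new}$ is spread, and $|T_a^{\rm new}-\pi_a|\le C(\iota^{3/2}+\eta^2)\le\iota$.

We also have $|Q[s]-W|\le\iota^{3/2}+C\eta^2$, apart from an additional error $C\iota$ between $T_a$ and $\pi_a$. So
$$\|Q_a^{\rm new}-Q_a^*\|_\infty\le\delta\iota^{3/2}+C\iota^2\le\iota^{3/2}.$$
The set is therefore mapped into itself, and Schauder's theorem gives a fixed point.

At the fixed point, (7) and (10) make $Q[s]$ continuous. The slopes of its pieces increase strictly, so $Q[s]$ is their maximum. Define an automaton that moves from $i$ to the cell containing the posterior from $b_i$. By (5) and (6), the masses $\mu_i$ and beliefs $b_i$ solve (4).

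Now substitute the tangents into the right side of (2). The result is affine, lies below $Q_{d(i)}$, and equals it at $b_i$. It is therefore the tangent at $b_i$. So the tangents are the continuation values, and the automaton is $\iota$-ordered.

*Uniqueness.* Take two such automata, with grids $s$ and $\tilde s$. Let $D$ be the largest distance between corresponding grid points. On cell $i$ we have $|F[s]-F_{d(i)}|\le\eta^2\|F\|_{C^2}$. We claim also that
$$\|F[s]-F[\tilde s]\|_{L^1}\le C\eta D\|F\|_{C^2}+\sum_a\Big|\int_{T_a}^{\tilde T_a}|F_{a+1}-F_a|\Big|.\tag{11}$$

To prove (11), write $F[s]$ on each cell as $F_{d(i)}$ plus a remainder, and move the grid linearly from $s$ to $\tilde s$. The first part changes only between $T_a$ and $\tilde T_a$. Inside a cell, the remainder changes at a rate of at most $\eta D\|F\|_{C^2}$. Its jump at $t_i$ is at most $(b_{i+1}-b_i)^2\|F\|_{C^2}$. These jumps sum to at most $2\eta\|F\|_{C^2}$ and move at speed at most $D$. This gives (11).

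*Step 1: values.* Let $E=Q-\tilde Q$. Then
$$E_a=\delta K_a\big(E[s]+\tilde Q[s]-\tilde Q[\tilde s]\big).$$
Between $T_a$ and $\tilde T_a$ we have $|\tilde Q_{a+1}-\tilde Q_a|\le C\iota$. By (11) and (K1),
$$\|E\|_\infty\le\delta\|E\|_\infty+\eta^2\|E\|_{C^2}+C\iota D,\qquad \|E\|_{C^3}\le C\big(\|E\|_\infty+\eta^2\|E\|_{C^2}+\iota D\big).$$
Hence $\|E\|_{C^3}\le C\iota D$.

*Step 2: changes of action.* Subtract the two versions of (10). The left side has slope at least $c$ in $T_a$. The right side has derivatives $O(\eta)$ in the grid points. With Step 1, this gives $|T_a-\tilde T_a|\le C\iota D$.

*Step 3: beliefs.* By (6), $\sum_i\mu_iF_{d(i)}(b_i)=\int F[s]\rho$. So (11) and Step 2 give
$$\sum_a\int F_a\,d(\nu_a-\tilde\nu_a)=\beta\int F[s]\,(\rho-\tilde\rho)+O\big(\iota D\|F\|_{C^2}\big).\tag{12}$$
Only the values of $F_a$ on $I_a$ enter here.

Take $F_a=K_a\,\mathrm{sign}(\rho-\tilde\rho)$, so that the left side of (12) is $\|\rho-\tilde\rho\|_{L^1}$. All the densities $K_a(p,\cdot)$ exceed a common positive constant on $[1/4,3/4]$. Hence all the $F_a$ lie within $1-c$ of one constant. Since $\rho-\tilde\rho$ integrates to zero,
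$$\|\rho-\tilde\rho\|_{L^1}\le(1-c+C\eta^2)\|\rho-\tilde\rho\|_{L^1}+C\iota D.$$
So $\|\rho-\tilde\rho\|_{L^1}\le C\iota D$. Applying (12) to a general $F$ gives $\|\nu-\tilde\nu\|_*\le C\iota D$.

Proposition 4(3) and the three steps now give $D\le C\iota D$, with $C$ independent of $\iota$ and $\mathbf m$. For small $\iota$ this forces $D=0$. The grid determines the transitions, so the automata coincide. ∎

Fix such an $\iota$, and write $\tau_\beta(\mathbf m)$ for this automaton.

**Proposition 6**: $c\,\underline m^{-2}\le L(\tau_\beta(\mathbf m))\le C\,\underline m^{-2}$. Every automaton with $M$ states has loss at least $cM^{-2}$.

**Proof**: On the middle third of $[\pi_{a-1},\pi_a]$ we have $W''\ge c$. If $U\le W$ is affine on a subinterval of length $\ell$, then $W-U$ has integral at least $c\ell^3$ there. With at most $n$ pieces, the total is at least $cn^{-2}$. Taking $n=m_a$ or $n=M$ and using (3) gives both lower bounds.

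For the upper bound, put $g=\max_aQ_a-U\ge0$. On $[\pi_{a-1},\pi_a]$,
$$W-U\le g+\delta K_a(W-U).$$
Iterating this inequality and using Proposition 4(1) gives
$$L\le\frac\delta{1-\delta}\max_{a\le R}\ \sup_{p\in[\pi_{a-1},\pi_a]}K_ag(p)\le C\int g\,\rho\,\big(q^{-1/4}+(1-q)^{-1/4}\big)\,dq.$$

On cell $i$, we have $g\le C(q-b_i)^2+(\max_aQ_a-Q_{d(i)})$. The second term is nonzero only between $T_a$ and $\hat\pi_a$. By (10) and Proposition 4(2), these points are $O(\underline m^{-2})$ apart. That term therefore contributes $O(\underline m^{-4})$.

For the first term, by symmetry and Proposition 4(2), it suffices to prove that on each cell
$$\int(q-b_i)^2\rho\,q^{-1/4}\,dq\le C\int|q-b_i|\rho\,dq\cdot\int u^{-1/4}\,du.$$
For $q\ge b_i/2$, use $|q-b_i|q^{-1/4}\le2\big|\int_{b_i}^qu^{-1/4}du\big|$. If the cell contains points below $b_i/2$, then $b_i\le2\eta$, so $\rho$ increases on $[0,b_i]$. Those points contribute at most $Cb_i^{11/4}\rho(b_i/2)$. The product on the right, with both integrals restricted to $[b_i/2,b_i]$, is at least a constant times this quantity. ∎

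## 5 Interim rationality and ex-ante optimality

### 5.1 The converse

**Proposition 7 (Sufficiency of interim rationality)**: Under Assumptions 1–3 there is $M_0$ with the following property. Every modified multiself consistent automaton ($\beta=\delta$) with no wastage and $M\ge M_0$ states has a strictly higher ex-ante value than every other automaton with the same decision function.

**Proof**: By Propositions 2, 3 and 5, such an automaton is $\tau_\delta(\mathbf m)$ for some allocation. Since the mesh vanishes, $\underline m$ is large when $M_0$ is. It remains to prove the following claim.

*For large $\underline m$, the automaton $\tau_\delta(\mathbf m)$ is the only optimum among automata with allocation $\mathbf m$.*

*Step 1: an optimum exists and satisfies (T).* The value is a continuous function of the finitely many integrals $\int\sigma(i,x)(j)f_\theta(x)\,dx$. Their range is compact, by weak-$*$ compactness of the set of transition functions. So an optimum exists.

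Condition (T) is the first order condition of Piccione and Rubinstein, Wilson and Kocer. Indeed, move $\sigma(i,\cdot)$ towards any $\sigma'(i,\cdot)$, where $i$ is reached or is the start state. Differentiating (2) shows that the ex-ante value changes at a rate that is a positive multiple of
$$\mathbb E_{b_i}\sum_j(\sigma'-\sigma)(i,x)(j)\,V_j(q).$$
This is nonpositive for every $\sigma'$ only if (T) holds.

*Step 2: Proposition 2 applies to every optimum.* By Propositions 1 and 6, an optimum satisfies
$$\delta K_{d(0)}(W-U)(b_0)\le C\underline m^{-2}.$$
The function $W-U$ is nonnegative and uniformly Lipschitz, and the kernel is positive on $(0,1)$. So $U$ is uniformly close to $W$.

*Step 3: every optimum has no wastage.* Suppose state $j$ is not reached. By Proposition 2, some state $i$ with $d(i)=d(j)$ is entered from the start state with positive probability. Give $j$ the transitions of $i$, so that $V_j=V_i$.

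Now divert to $j$ a positive part of the transitions from the start state to $i$. Posteriors are atomless, so we can choose this part with mean posterior different from the original $b_i$. The new automaton is again optimal and has the same $U$. In it, $j$ is reached, and its belief is that mean posterior.

By Step 1 and Proposition 1, one line is then tangent to $Q_{d(i)}$ at two different points. This contradicts strict convexity, so all states are reached.

If $V_i=V_j$ for $i\ne j$, redirect all transitions into $j$ to $i$. The old values still solve (2). We obtain an optimum with an unreached state, which has just been excluded.

Every optimum is thus $\iota$-ordered. Proposition 5 identifies it with $\tau_\delta(\mathbf m)$. ∎

### 5.2 Consistent allocations and their cost

**Proposition 8 (Classification)**: Under Assumptions 1–3, for each $\beta\in(0,1]$ there are $M_0$ and $0<c_*\le C_*$ such that the following hold for $M\ge M_0$.

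1. Every $\beta$-consistent automaton with no wastage and $M$ states is $\tau_\beta(\mathbf m)$ for an allocation with $m_a\le C_*m_{a'}^2$ whenever $|a-a'|=1$.
2. If an allocation of $M$ states has $m_a\le c_*m_{a'}^2$ whenever $|a-a'|=1$, then $\tau_\beta(\mathbf m)$ exists and is $\beta$-consistent.

**Proof**: The identification in part 1 follows from Propositions 2, 3 and 5. Let $h$ and $h'$ be the lengths of the gaps to the left and right of $T_a=t_i$. By Proposition 4(2), they are of order $1/m_a$ and $1/m_{a+1}$. Inequality (9) holds with a uniform constant, because $Q_a''\ge1/B$. This proves part 1.

In part 2, $\underline m\to\infty$ as $M\to\infty$, so $\tau_\beta(\mathbf m)$ exists. It satisfies (D) if $b_i\le\hat\pi_a\le b_{i+1}$ at every change of action. The right side of (10) lies in $[-Ch^2,Ch'^2]$, and hence
$$-Ch'^2\le\hat\pi_a-T_a\le Ch^2.$$
It suffices that $Ch^2\le h'$ and $Ch'^2\le h$. Both hold when $c_*$ is small. ∎

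**Proposition 9 (Cost of interim rationality)**: Under Assumptions 1–3, fix $\beta\in(0,1]$. For all large $M$, consider the $\beta$-consistent automata with no wastage and $M$ states. Their smallest and largest losses satisfy
$$cM^{-2}\le\min L\le CM^{-2},\qquad cM^{-2^{2-R}}\le\max L\le CM^{-2^{2-R}}.$$
The smallest loss among all automata with $M$ states is also of order $M^{-2}$.

**Proof**: A nearly equal allocation is consistent by Proposition 8(2). With Proposition 6, this gives the statements about smallest losses.

In any allocation some action has at least $M/R$ states. Applying Proposition 8(1) at most $R-1$ times gives $\underline m\ge cM^{2^{1-R}}$. Proposition 6 then bounds the largest loss from above.

To attain this order, set
$$m_{R-1}=\big\lceil\sqrt{M/c_*}\big\rceil,\qquad m_a=\big\lceil\sqrt{m_{a+1}/c_*}\big\rceil\quad(a<R-1),$$
and give the remaining states to action $R$. For large $M$ this allocation satisfies Proposition 8(2), and $m_1\le CM^{2^{1-R}}$. ∎

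**Corollary**: In the changing worlds investment problem under Assumption 1, there are $M-\Theta(\sqrt M)$ consistent automata with no wastage and $M$ states. Their smallest loss is of order $M^{-2}$ and their largest is of order $M^{-1}$. This holds for both discounted and stationary beliefs.

**Proof**: Take $R=2$. By Proposition 8, a division of the states supports no such automaton when $\underline m<c\sqrt M$, exactly one when $\underline m\ge C\sqrt M$, and at most one in between. Proposition 9 gives the losses. ∎

Basu and Chatterjee showed, for an unchanging world, that optimal automata can be inconsistent under stationary beliefs. In the present setting, large automata that are consistent under these beliefs exist. By Propositions 6 and 8 and the claim proved in Proposition 7, those with no wastage lose at most a constant multiple of the optimal loss for their decision function.

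**Example: three hidden states.** In the investment problem, split the bad state into states $1'$ and $1''$ with the same payoffs, signals and probability of turning good. They are equally likely initially and on entry from state 0. While the state stays bad, it keeps its label with probability $3/4$. Add a conditionally independent binary signal that equals 1 with probability $1/2$ in state 0, $2/3$ in state $1'$, and $1/3$ in state $1''$.

Take any consistent automaton for the original problem and let it ignore the new signal. By symmetry, its beliefs give equal weight to $1'$ and $1''$, and its continuation values in those states agree. The new signal then leaves its posterior probability of state 0 unchanged. So the automaton remains consistent.

A Bayesian learns about the state from whether two successive new signals agree. Because the Gaussian signal has full support, this changes her second decision with positive probability, and she gains a fixed positive amount. Hence there are arbitrarily large consistent automata with no wastage whose losses are bounded away from zero.

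## 6 Appendix

We prove Proposition 4. By symmetry we may assume $a<R$, so that $[T,T']\subset[0,\bar q]$ for a fixed $\bar q<1$.

### 6.1 Tails and gaps

**Proof of part 1**: For large $|y|$, the function $k_a(y-u)$ is monotone in $u$ on any fixed bounded range. So for $p\in I_a$, the value $K_a(p,q)$ is at most a constant times its value at one endpoint of $I_a$. The measure $\nu_a$ puts mass at least $c_0$ within $2\kappa$ of that endpoint. By the choice of $\kappa$,
$$K_a(p,q)\le Ce^{|y|/4}\rho(q)\le C\rho(q)(q(1-q))^{-1/4}.$$
For bounded $y$ the claim follows from (K1). ∎

We need two further estimates. By part 1 and (K3), any spread families $\nu,\tilde\nu,\bar\nu$ satisfy
$$\Big|\Big(\frac{\tilde\rho-\rho}{\bar\rho}\Big)'(q)\Big|\le C\|\nu-\tilde\nu\|_*(1+|y|)^3q^{-5/4}\le C\|\nu-\tilde\nu\|_*\,q^{-2}\quad\text{on }(0,\bar q].\tag{13}$$

Next, give the pairs $(a,p)$ the probability weights $K_a(p,q)\nu_a(dp)/\rho(q)$. Then $\partial_y\log\rho$ is the mean of $\partial_y\log K_a$. Likewise, $\partial_y^2\log\rho$ is the mean of $\partial_y^2\log K_a$ plus the variance of $\partial_y\log K_a$.

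Let $\gamma=\max_{a\le R}\gamma_a$. Each $\nu_a$ has mass at least $c_0$, so actions with $\gamma_a<\gamma$ have weight $O(e^{-cy^2})$. By (K3), $\partial_y\log\rho=-y/\gamma+O(1)$ and $\partial_y^2\log\rho=O(1)$. Returning to the variable $q$, we find that on a fixed neighbourhood of 0,
$$(\log\rho)'\ge1/q,\qquad(\log\rho)''\le-1/q^2.\tag{14}$$

**Proof of part 2**: Let $h_*=T'-b_m$. On $(0,\bar q]$ we have $(\log\rho)'\ge-C$ and $|(\log w)'|\le C$. Applying (8) from right to left shows that every gap has length at least $ch_*$. Hence $h_*\le C/m$.

By (6), we may define
$$N_i=\int_{b_i}^{t_i}(q-b_i)\rho=\int_{t_{i-1}}^{b_i}(b_i-q)\rho.$$
If $h$ and $h'$ are the lengths of the gaps to the left and right of $t_i$, then
$$N_i=h^2\int_0^1u\,\rho(b_i+uh)\,du,\qquad N_{i+1}=h'^2\int_0^1u\,\rho(b_{i+1}-uh')\,du.$$
The mirror image of (8) for $w$, together with $(\log\rho)'\ge-C$, gives $N_i\le e^{C(h+h')}N_{i+1}$. Thus $N_i\le CN_m\le Ch_*^2$ for all $i$.

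If a gap of length $\ell$ in cell $i$ meets $J$, then $N_i\ge c_J\ell^2$, so $\ell\le C_Jh_*$. Take $J$ to be a fixed nondegenerate interval inside $(T,T')$. It is covered by at most $2m$ gaps, so $h_*\ge c/m$. Finally, a gap of length at least $\ell$ meets $[\ell/2,1-\ell/2]$, so the mesh tends to zero. ∎

### 6.2 Uniqueness and stability

**Proof of part 3**: Let $\eta$ be the mesh. We construct a positive vector that the linearised equations strictly contract.

*Step 1: moving a mean.* Let $X$ have density proportional to $f$ on $[u,v]$, with mean $s$. Put $\omega(p)=\mathbb E[(X-s)\mathbf 1_{\{X>p\}}]\ge0$. Integration by parts gives
$$\mathrm{Cov}(X,H(X))=\int H'\omega,\qquad\text{and in particular}\quad\int\omega=\mathrm{Var}X.$$
For $f=\rho$ and $u=0$, this remains valid when $H'$ grows like a power of $1/q$, because $\rho$ vanishes to all orders at 0. The derivatives of $s$ in the endpoints are nonnegative:
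$$s_u=\frac{f(u)(s-u)}{\int f},\qquad s_v=\frac{f(v)(v-s)}{\int f}.$$
For a $C^2$ function $Z$, integrating the derivative of $(p-s)fZ$ yields
$$Z(s)-s_uZ(u)-s_vZ(v)=Z(s)-\mathbb EZ(X)-\int(Z'+Zf'/f)'\,\omega.\tag{15}$$

Define
$$G_f=-\tfrac32Z''-(Zf'/f)'.$$
If $Z$ is quadratic on $[u,v]$, then (15) equals $\int G_f\,\omega$. If $Z''$ and $G_f$ are Lipschitz there, it equals $\mathrm{Var}X\cdot\big(G_f(s)+O(v-u)\big)$.

*Step 2: the choice of $Z$.* Put $Y=Z'+\frac13Z(\log\rho w)'$, so that $G_\rho+G_w=-3Y'$.

On $[0,\alpha]$ take $Z=1-\Lambda q^2$, choosing first $\Lambda$ large and then $\alpha\le1/(2\Lambda)$ small. There $1/2\le Z\le1$ and $-1\le Z'\le0$. By (14) and the bounds on $w$, we can arrange, uniformly over the data, that
$$G_w\ge2\quad\text{and}\quad G_\rho\ge\frac1{2q^2}\quad\text{on }(0,\alpha],\qquad Y(\alpha)\ge1.$$
In particular $Y'(\alpha)\le-2/3$. On $[\alpha,\bar q]$ set
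$$Y(q)=Y(\alpha)\exp\big((q-\alpha)Y'(\alpha)/Y(\alpha)\big),$$
and continue $Z$ by solving $Z'+\frac13Z(\log\rho w)'=Y$.

Since $Y>0$, the function $(\rho w)^{1/3}Z$ increases on $[\alpha,\bar q]$. Thus $c\le Z\le C$ on $[0,\bar q]$. The functions $Z''$ and $G_w$ are uniformly Lipschitz on $[0,\bar q]$, and $G_\rho$ is uniformly Lipschitz on $[\alpha/2,\bar q]$. Also $G_\rho+G_w\ge2c_1$ throughout, for a fixed $c_1\in(0,1]$.

*Step 3: a strictly contracted vector.* Fix a balanced partition. Let $v_i$ be the variance of the density proportional to $w$ on $[b_i,b_{i+1}]$. For $i=0$ and $i=m$, use instead the variance under $\rho$ on the adjacent cell. Define a vector $\zeta$ on the grid by
$$\zeta(b_i)=Z(b_i),\qquad\zeta(t_i)=Z(t_i)-v_i\big(G_w(t_i)-c_1\big).$$
For large $m$ we have $c\le\zeta\le C$. At an interior grid point $s$ with neighbours $u<v$, call $\zeta(s)-s_u\zeta(u)-s_v\zeta(v)$ the *slack*. There are three cases.

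1. At $t_i$, the slack is $v_i(c_1+O(\eta))$, by (15).
2. At $b_i$ with its cell inside $[0,\alpha]$, the corrections at the two neighbours increase the slack, because $G_w\ge c_1$ there. The slack is at least $\int\omega/(2q^2)$.
3. At any other $b_i$, the cell and its neighbouring gaps lie in $[\alpha/2,\bar q]$. By (8) and its mirror image, adjacent gaps have ratio $1+O(\eta)$. So $s_u$ and $s_v$ are $\frac12+O(\eta)$, and $v_{i-1}$ and $v_i$ are $(1+O(\eta))\mathrm{Var}X$. The slack is $\mathrm{Var}X\cdot\big(G_\rho(b_i)+G_w(b_i)-c_1+O(\eta)\big)$.

For large $m$, we conclude that
$$\text{slack at }t_i\ \ge\ c\int\omega,\qquad\text{slack at }b_i\ \ge\ c\int q^{-2}\omega.\tag{16}$$

Let $P$ be the nonnegative matrix of the derivatives $s_u,s_v$, restricted to interior grid points. Then $P\zeta<\zeta$ in every coordinate. So $P$ has spectral radius below one, and $(I-P)^{-1}\ge0$.

*Step 4: existence and uniqueness.* Consider the simplex $T\le t_1\le\dots\le t_{m-1}\le T'$. Given a point of it, compute the means $b_i$ under $\rho$, and then the means under $w$ between successive $b_i$. The mean on a degenerate interval is its only point. This defines a continuous map of the simplex into itself.

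At a fixed point, a gap of length zero forces its neighbours to have length zero, and hence all gaps. This is impossible. So the fixed points are interior, and they are exactly the balanced partitions.

At a fixed point, the Jacobian of the map is a principal submatrix of $P^2$. Its spectral radius is below one, so the fixed point is isolated and has index $+1$. By the Lefschetz–Hopf theorem, the fixed point indices of a continuous self-map of a simplex sum to one. There is therefore exactly one fixed point.

*Step 5: stability.* Let $D_0$ be the distance between two sets of data, as measured in part 3. The data form a convex set, so we may join them by a segment. By uniqueness and the implicit function theorem, the balanced partition is differentiable along the segment. Its derivative $\xi$ satisfies
$$\xi(s)=s_u\xi(u)+s_v\xi(v)+\mathrm{Cov}\big(X,\dot f(X)/f(X)\big),$$
where $\dot f$ is $\tilde\rho-\rho$ or $\tilde w-w$.

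The covariance equals $\int(\dot f/f)'\omega$. By (13), the bounds on $w$, and (16), its absolute value is at most $CD_0$ times the slack. At the two endpoints, $|\xi|\le CD_0\zeta$. Since $(I-P)^{-1}\ge0$, it follows that $|\xi|\le CD_0\zeta$ at every grid point. Integrating along the segment completes the proof. ∎
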